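# The Entropy Law for Adaptive Checking

Claude

*Autonomous unpublished manuscript*

A system that checks many candidates can let the errors it has found decide how hard it checks the rest. Bhattacharjee and Bhattacharya showed that the cheapest sound schedule fixed in advance costs an entropy. They asked whether an adaptive protocol that keeps every correct candidate can save more than a bounded number of runs per candidate. We show that it can. For independent runs with one-sided error, the least worst-case expected cost is their entropy law minus an explicit double logarithm, up to a bounded number of runs per candidate. For finitely many candidates, a maximum over one variable gives this cost up to a constant multiple of the cost of certifying the dearest candidate. For $n$ unit costs and a fixed error budget, this remainder has order $\log n$, against $n$ in the original law. We extend the entropy law to a common two-sided check whose log-likelihood ratio has finite variance, with equal budgets for the two errors. There the double logarithm appears exactly when the two Kullback–Leibler divergences of the check differ.

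2020 Mathematics Subject Classification. 62L10; 62C20; 62J15; 94A17.

Keywords: verification; entropy; adaptive protocols; sequential tests

**CONTENTS**

I. Introduction · II. History · III. The model · IV. The adaptive entropy law · V. The price law · VI. Prices for general checks · VII. What is proved and what is open · A. Classical facts used in the proofs

## I. INTRODUCTION

A system that modifies itself must decide how often to test each proposed modification, or *candidate*. Bhattacharjee and Bhattacharya [2] priced this decision in the following model. One run of the check of candidate $i$ costs $a_i>0$, and runs are independent. A correct candidate always passes, and an incorrect one passes with probability $\varepsilon\in(0,1)$. We call this a *one-sided check*; it is the sharp check of [2]. Whichever candidates are incorrect, the expected number of them that are kept must be at most $\theta\in(0,1]$.

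Put $A=\sum_i a_i$, $p_i=a_i/A$, $H=\sum_i p_i\log(1/p_i)$ and $L=\log(1/\varepsilon)$. The main theorem of [2], the entropy law, says that the least cost $V^*(\theta)$ of a schedule fixed before any run satisfies

$$\frac AL\Big(H+\log\frac1\theta\Big)\le V^*(\theta)\le\frac AL\Big(H+\log\frac1\theta\Big)+A. \tag{1}$$

An adaptive protocol chooses each run in the light of the earlier outcomes. It is *conservative* if it keeps every correct candidate with probability one. Let $W^*(\theta)$ be the least worst-case expected cost of a conservative protocol within the budget $\theta$. The first open question of [2, Section XX B] is whether $W^*(\theta)=V^*(\theta)+O(A)$. We answer it by computing $W^*(\theta)$.

### A. The adaptive entropy law

Write

$$\ell_i=\log\frac{e}{\theta p_i},\qquad \Delta=\sum_i p_i\log\min\Big(\ell_i,\frac1{p_i}\Big).$$

**Theorem A (Adaptive entropy law).** *For finitely or countably many candidates with $A<\infty$, one-sided checks and $0<\theta\le1$,*

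$$\Psi-\frac{2A}L\le W^*(\theta)\le\Psi+\frac{4A}L+A,\qquad \Psi=\frac AL\sum_ip_i\log\frac1{\theta\min(1,p_i\ell_i)}. \tag{2}$$

*The sum $\Psi$ is finite exactly when $H$ is, and then $\Psi=\frac AL\big(H+\log\frac1\theta-\Delta\big)$. The upper bound is met by a protocol that decides the candidates one after another, in any given order.*

For fixed $\varepsilon$ and finite $H$, adaptivity therefore saves $A\Delta/L+O(A)$. For $n$ equal costs and fixed $\theta$ we have $\Delta=\log\log n+o(1)$, so the answer to the question is no. Jensen's inequality gives $\Delta\le\log(1+H+\log\frac1\theta)$, so the leading term of (1) does hold for all conservative protocols.

The case of equal costs explains the saving. If $k$ candidates are incorrect, a correct one needs about $\log(k/\theta)/L$ runs, while an incorrect one fails after a bounded number of runs on average. The product $(n-k)\log k$ is largest near $k=n/\log n$.

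### B. The price law

The remainders in (1) and (2) are of the order of one run of every check. The next theorem has a remainder governed by a single candidate.

Let $K=1/(1-\varepsilon)$, and let $\varphi:[0,\infty)\to(0,1]$ be the piecewise linear function with $\varphi(r)=\varepsilon^r$ at the integers. Put $X(y)=y$ for $0\le y\le K$. For $y>K$ let $X(y)$ be the unique $x>K$ with

$$x-K=(y-K)\varphi(x). \tag{3}$$

Define

$$\Phi(\theta)=\sup_{\lambda\ge0}\Big[\sum_ia_iX(\lambda/a_i)-\lambda\theta\Big],\qquad \omega=\max_ip_i\ell_i=p_{\max}\log\frac e{\theta p_{\max}}.$$

The variable $\lambda$ is a price charged for each false acceptance. Finally let $\chi(\tau)=K(1-\varepsilon^{\{\tau\}})-\{\tau\}$, where $\{\tau\}$ is the fractional part. This continuous periodic function accounts for the rounding of runs.

**Theorem B (Price law).** *Take finitely many candidates, one-sided checks and $0<\theta\le1$.*

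*(i) With a constant $C$ that depends only on $\varepsilon$,*

$$\Phi(\theta)\le W^*(\theta)\le\Phi(\theta)+C\,a_{\max}\log\frac{eA}{\theta a_{\max}}.$$

*(ii) For $n$ unit costs and fixed $\varepsilon$ and $\theta$, $W^*(\theta)-\Phi(\theta)=\Theta(\log n)$ as $n\to\infty$.*

*(iii) For fixed $\varepsilon$, as $\omega\to0$,*

$$W^*(\theta)=\frac AL\Big(H+\log\frac1\theta-\Delta-1\Big)+A\varrho+o(A),$$

*where*

$$\varrho=\max_{t>0}\Big[\frac{1+\log t-t}L+\sum_ip_i\,\chi\Big(\frac1L\log\frac t{\theta p_i\ell_i}\Big)\Big]\in\Big[0,\min\Big(1,\frac L8\Big)\Big].$$

### C. Checks that err in both directions

Now let a run on candidate $i$ return an observation of law $P_i$ if the candidate is correct and $Q_i$ if it is not. Put $I_i=\mathrm{KL}(P_i\|Q_i)$ and $J_i=\mathrm{KL}(Q_i\|P_i)$. We assume that each check is *regular* with a constant $K_i$ (Definition III.2). One-sided checks are regular. So is every pair of distinct laws whose log-likelihood ratio has a finite second moment under both.

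Let $W^*(\theta,\eta)$ be the least worst-case expected cost with at most $\theta$ expected false acceptances and at most $\eta$ expected false rejections. Thus $W^*(\theta)=W^*(\theta,0)$. Put

$$b_i=\frac{a_i}{I_i},\qquad c_i=\frac{a_i}{J_i},\qquad M=\sum_i(b_i+c_i),\qquad p_i=\frac{b_i+c_i}M.$$

When all candidates have the same check, $p_i=a_i/A$ as before. With the convention that a product with $c_i=0$ vanishes, put

$$u_i=b_i\log\frac1{\theta p_i},\qquad v_i=c_i\log\frac1{\eta p_i},\qquad w_i=\min\Big(1,\,p_i+\frac{|u_i-v_i|}M\Big),$$

$$z_i=\begin{cases}b_i\log\dfrac1{\theta w_i},&u_i\ge v_i,\\[2mm] c_i\log\dfrac1{\eta w_i},&u_i<v_i,\end{cases}\qquad\Psi=\sum_iz_i.$$

**Theorem C (General entropy law).** *Take finitely or countably many regular checks with $M<\infty$. Let $0<\theta\le1$ and $0<\eta\le1$; the value $\eta=0$ is also allowed if every $J_i=\infty$. Then*

$$\Psi-3M-\eta\sup_iu_i-\theta\sup_iv_i\ \le\ W^*(\theta,\eta)\ \le\ \Psi+3M+\sum_ia_iK_i. \tag{4}$$

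*In particular, if all candidates have the same check, with divergences $I$ and $J$, and $H<\infty$, then*

$$W^*(\theta,\theta)=\frac A{\min(I,J)}\Big(H+\log\frac1\theta-\Delta\,\mathbf 1_{I\ne J}\Big)+O(A), \tag{5}$$

*with a constant that depends only on the check.*

A check that gives the wrong verdict with probability $q\in(0,\frac12)$ under either label has $I=J=(1-2q)\log\frac{1-q}q$. For fixed schedules, [2, Proposition V.11] gives bounds with the two different rates $\frac12\log\frac1{4q(1-q)}$ and $\log\frac1q$. For adaptive protocols, (5) identifies the rate as $I$.

The remainder in (4) can also be reduced when no candidate is heavy. A *test* is a protocol for one candidate. Let $N^+$ and $N^-$ be its expected numbers of runs on a correct and an incorrect candidate. Let $\alpha$ and $\beta$ be its probabilities of false rejection and false acceptance. Define

$$m_i(\lambda,\mu)=\inf_{\text{tests}}\max\big(a_iN^++\mu\alpha,\ a_iN^-+\lambda\beta\big),$$

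$$\Phi(\theta,\eta)=\sup_{\lambda,\mu\ge0}\Big[\sum_im_i(\lambda,\mu)-\lambda\theta-\mu\eta\Big].$$

**Theorem D (General price law).** *Let finitely many candidates have the same regular check, let $0<\theta,\eta\le1$, and suppose that $\nu=\sum_ip_i^2\log^2\frac e{\theta\eta p_i}\le1$. Then*

$$\Phi(\theta,\eta)\le W^*(\theta,\eta)\le\Phi(\theta,\eta)+CA\nu^{1/6},$$

*where $C$ depends only on the check.*

### D. What the paper proves

Table I compares the results with (1).

TABLE I. The laws, with their remainders for $n$ unit costs, a fixed common check and fixed budgets.

| Result | Protocols | Checks | Remainder |
|---|---|---|---|
| Entropy law of [2] | fixed schedules | one-sided | $n$ |
| Theorem A | all conservative | one-sided | $O(n)$ |
| Theorem B | all conservative | one-sided | $\Theta(\log n)$ |
| Theorem C | all | regular | $O(n)$ |
| Theorem D | all | regular | $O(n^{5/6}\log^{1/3}n)$ |

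### E. Organisation

Section II describes earlier work. Section III fixes the model and reduces lower bounds to tests of one candidate. Section IV proves Theorems C and A, Section V proves Theorem B, and Section VI proves Theorem D. Section VII records the limits of the results. Appendix A states the classical facts used. All logarithms are natural.

## II. HISTORY

### A. Testing many streams

Wald [16] introduced the sequential probability ratio test and the lower bound on its expected length. For a fixed number of streams, stopped together, and vanishing error levels, Song and Fellouris [14] proved first-order optimality results and Liu and Song [10] second-order ones.

For a growing number of streams, Malloy and Nowak [12] showed that sequential sampling replaces $\log n$ by the logarithm of the number of signals in sparse recovery. Xing and Fellouris [18] treat the problem without sparsity. Both works assume equal costs and apply the same test to every stream. The logarithm of a count also governs the noisy query complexity of thresholds and of counting, studied to first order by Wang, Ghaddar, Zhu and Wang [17] and by Gu, Li and Xu [8]. Dalal and Mallows [4] gave stopping rules that bound, with exact confidence, the number of faults left undiscovered.

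So it is known that few errors permit less checking. The contribution here is the worst-case cost beyond first order, for unequal costs and arbitrary adaptive protocols.

### B. Budgets and prices

The accounting in Section IV is that of alpha-investing, due to Foster and Stine [7], with no payout. It is close to the adaptive spending of Tian and Ramdas [15], and Cook and coauthors [3] combine alpha-investing with sampling costs. We add a choice of stakes that is minimax up to the stated remainder.

The protocol of Section V is related to plug-in Bonferroni procedures [6], and its analysis uses a leave-one-out step of the kind found in [1]. Comparing many decisions with one decision under independent labels goes back to Robbins [13]. Learning dual prices from a small random sample, as in Section VI, is an idea from online allocation [5].

## III. THE MODEL

### A. Protocols and checks

A *world* is the set $S$ of incorrect candidates. Given $S$, all runs are independent.

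**Definition III.1 (Protocol).** A protocol chooses its runs one at a time, as measurable functions of a random seed and the earlier observations. It keeps or rejects each candidate as a measurable function of the whole record. It is *$(\theta,\eta)$-sound* if in every world it keeps at most $\theta$ incorrect candidates and rejects at most $\eta$ correct ones, in expectation. Its *cost* is $\sup_S\mathbb E_S\sum_ia_iN_i$, where $N_i$ counts the runs on candidate $i$. The infimum of the cost over $(\theta,\eta)$-sound protocols is $W^*(\theta,\eta)$.

Tests may be randomized, and we require their $N^+$ and $N^-$ to be finite.

**Definition III.2 (Regular check).** Let $0<I=\mathrm{KL}(P\|Q)<\infty$ and $J=\mathrm{KL}(Q\|P)$. Consider the random walk whose steps are the values of $Z=\log(dP/dQ)\in[-\infty,\infty)$ on successive runs. Let $T^+(h)$ be the first time it is at least $h$, and $T^-(h)$ the first time it is at most $-h$. The check is *regular* with constant $K$ if, for all $h>0$,

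$$\mathbb E_PT^+(h)\le h/I+K,\qquad\mathbb E_QT^-(h)\le h/J+K.$$

When $J=\infty$ we read $h/J=0$ and require the second bound for $h=\infty$ too.

A one-sided check has $Z=L$ on a pass and $Z=-\infty$ on a failure. It is regular with $I=L$, $J=\infty$ and $K=1/(1-\varepsilon)\le1+1/L$. If $Z$ has finite second moments under both laws, Lorden's inequality (Appendix A) gives regularity with $K=\max(\mathbb E_PZ^2/I^2,\mathbb E_QZ^2/J^2)$.

*Wald's test* with thresholds $h^+,h^-$ keeps the candidate at time $T^+(h^+)$ or rejects it at time $T^-(h^-)$, whichever comes first. By Appendix A and regularity,

$$\beta\le e^{-h^+},\qquad\alpha\le e^{-h^-},\qquad N^+\le h^+/I+K,\qquad N^-\le h^-/J+K. \tag{6}$$

### B. From protocols to tests

**Lemma III.3 (Independent labels).** *Take a $(\theta,\eta)$-sound protocol of finite cost $W$ and numbers $\pi_i\in[0,1]$, all but finitely many zero. There are tests of the individual candidates with $\beta_i\le\theta$, $\alpha_i\le\eta$ and*

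$$\sum_ia_i\big[(1-\pi_i)N_i^++\pi_iN_i^-\big]\le W,\qquad\sum_i\pi_i\beta_i\le\theta,\qquad\sum_i(1-\pi_i)\alpha_i\le\eta. \tag{7}$$

*Proof.* To test candidate $i$, declare each $j\ne i$ incorrect independently with probability $\pi_j$. Put these labels and all observations on the other candidates into the seed. Then follow the protocol and return its decision on $i$.

The numbers $N_i^\pm,\alpha_i,\beta_i$ are the corresponding quantities of the protocol, averaged over the other labels. Hence $\beta_i\le\theta$ and $\alpha_i\le\eta$. The three sums in (7) are the expected cost and the expected error counts, averaged over all labels. ∎

**Lemma III.4 (Prices give lower bounds).** *Take finitely many candidates and $\lambda,\mu\ge0$. Suppose every test of candidate $i$ with $\alpha\le\eta$ has $\max(a_iN^++\mu\alpha,\ a_iN^-+\lambda\beta)\ge m_i$. Then $W^*(\theta,\eta)\ge\sum_im_i-\lambda\theta-\mu\eta$.*

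*Proof.* Tests can be mixed, so the pairs $(a_iN^++\mu\alpha,\ a_iN^-+\lambda\beta)$ of tests with $\alpha\le\eta$ form a convex set. It misses the quadrant $(-\infty,m_i)^2$. A separating line gives $\pi_i\in[0,1]$ such that all these tests satisfy

$$(1-\pi_i)(a_iN^++\mu\alpha)+\pi_i(a_iN^-+\lambda\beta)\ge m_i.$$

Apply this to the tests of Lemma III.3, sum over $i$ and use (7). ∎

## IV. THE ADAPTIVE ENTROPY LAW

We use the notation and hypotheses of Theorem C. If $u_i\ge v_i$, call "correct" the *dear* label of $i$ and put $(w_i^+,w_i^-)=(w_i,p_i)$. Otherwise call "incorrect" the dear label and put $(w_i^+,w_i^-)=(p_i,w_i)$. The other label is *cheap*. Put

$$x_i=b_i\log\frac1{\theta w_i^+}\le u_i,\qquad y_i=c_i\log\frac1{\eta w_i^-}\le v_i,$$

and attach $x_i$ to the label "correct" and $y_i$ to "incorrect". The number attached to the dear label is $z_i$. The number attached to the cheap label is $\min(u_i,v_i)$.

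### A. The upper bound

**Lemma IV.1 (A cheap label pays for its weight).** *For every $i$,*

$$\min(u_i,v_i)+\tfrac12Mw_i\le z_i+Mp_i\log2.$$

*Proof.* Since $b_i,c_i\le Mp_i$ and $w_i\ge p_i$, we have $z_i\ge\max(u_i,v_i)-Mp_i\log(w_i/p_i)$. The definition of $w_i$ gives $\max(u_i,v_i)\ge\min(u_i,v_i)+Mw_i-Mp_i$. Now use $\log t\le\log2+t/2-1$ at $t=w_i/p_i$. ∎

The protocol holds two balances, initially $B^+=\theta$ and $B^-=\eta$, and takes the candidates in order. For candidate $i$ it sets the stakes

$$\sigma^\pm=\frac{w_i^\pm}{2+w_i^\pm}\,B^\pm$$

and applies Wald's test with $h^\pm=\log(1+1/\sigma^\pm)$. If the test rejects, $\sigma^+$ is subtracted from $B^+$. If it keeps, $\sigma^-$ is subtracted from $B^-$. When $\eta=0$ we have $h^-=\infty$ throughout.

**Proposition IV.2.** *This protocol is $(\theta,\eta)$-sound and costs at most $\Psi+3M+\sum_ia_iK_i$.*

*Proof. Soundness.* Fix a world $S$. By (6), given the past, an incorrect candidate is kept with probability $\beta\le\sigma^+/(1+\sigma^+)$. The expected fall of $B^+$ at this step is $(1-\beta)\sigma^+\ge\beta$. A correct candidate never raises $B^+$.

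So $B^+$ plus the number of false acceptances is a supermartingale starting at $\theta$. Since $B^+\ge0$, the expected number of false acceptances is at most $\theta$. The same argument with $B^-$ bounds the false rejections.

*Cost.* Let $\mathcal C$ be the set of candidates that carry their cheap label in $S$, and put

$$\Gamma=\sum_{j\in S}w_j^++\sum_{j\notin S}w_j^-=\sum_{j\in\mathcal C}w_j+\sum_{j\notin\mathcal C}p_j.$$

Rejecting $j$ divides $B^+$ by $1+w_j^+/2$. Every weight is at most $1$, and the expected number of false rejections is at most $1$. Hence at every step

$$\mathbb E\log\frac\theta{B^+}\le\frac12\,\mathbb E\sum_{j\text{ rejected}}w_j^+\le\frac{\Gamma+1}2.$$

When $\eta>0$ the same bound holds for $\mathbb E\log(\eta/B^-)$.

As $B^\pm\le1$, we have $h^\pm\le\log\big(4/(w_i^\pm B^\pm)\big)$. By (6), the expected cost of candidate $i$ is at most the number attached to its label, plus

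$$Mp_i\Big(\log4+\frac{\Gamma+1}2\Big)+a_iK_i.$$

Summing, the expected total cost is at most

$$\sum_{i\notin\mathcal C}\Big(z_i+\frac{Mp_i}2\Big)+\sum_{i\in\mathcal C}\Big(\min(u_i,v_i)+\frac{Mw_i}2\Big)+M\Big(\log4+\frac12\Big)+\sum_ia_iK_i.$$

By Lemma IV.1 the first two sums total at most $\Psi+M\log2$. Finally $3\log2+\frac12<3$. ∎

*Remark IV.3.* If the balances start at $\theta/2$ and $\eta/2$, with the same weights, the protocol is $(\theta/2,\eta/2)$-sound and the cost bound grows by $M\log2$.

### B. The lower bound

**Proposition IV.4.** *$W^*(\theta,\eta)\ge\Psi-3M-\eta\sup_iu_i-\theta\sup_iv_i$. If $\eta=0$, then $W^*(\theta,0)\ge\Psi-2M$.*

*Proof.* Take a sound protocol of finite cost and a finite set $F$ of candidates. For $i\in F$ with $w_i<1$, put $\pi_i=w_i^-/(w_i^++w_i^-)$, so that the cheap label has probability $p_i/(p_i+w_i)$. For $i\in F$ with $w_i=1$, give the dear label probability one. Put $\pi_i=0$ outside $F$.

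Take the tests of Lemma III.3. Inequality (A1) of Appendix A, with $h=\log(1/(\theta w_i^+))$ and $h=\log(1/(\eta w_i^-))$, gives

$$a_iN_i^+\ge x_i-\alpha_iu_i-\frac{b_i\beta_i}{\theta w_i^+},\qquad a_iN_i^-\ge y_i-\beta_iv_i-\frac{c_i\alpha_i}{\eta w_i^-}. \tag{8}$$

The second bound is trivial if $c_i=0$. Write $\bar\alpha_i=(1-\pi_i)\alpha_i$ and $\bar\beta_i=\pi_i\beta_i$. We claim that for $i\in F$

$$a_i\big[(1-\pi_i)N_i^++\pi_iN_i^-\big]\ge z_i-Mp_i-\bar\alpha_iu_i-\bar\beta_iv_i-M\frac{\bar\beta_i}\theta-M\frac{\bar\alpha_i}\eta, \tag{9}$$

where the last term is absent if $\eta=0$.

If $w_i=1$, use the bound in (8) for the dear label. Its last term is at most $Mp_i$, because $\beta_i\le\theta$ and $\alpha_i\le\eta$.

If $w_i<1$, then $z_i-\min(u_i,v_i)\le|u_i-v_i|\le Mw_i$, so

$$(1-\pi_i)x_i+\pi_iy_i\ge z_i-\frac{p_i}{p_i+w_i}Mw_i\ge z_i-Mp_i.$$

Moreover $(1-\pi_i)/w_i^+=\pi_i/w_i^-$ and $w_i^\pm\ge p_i$. Therefore

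$$(1-\pi_i)\frac{b_i\beta_i}{\theta w_i^+}=\frac{b_i}{w_i^-}\frac{\bar\beta_i}\theta\le M\frac{\bar\beta_i}\theta,\qquad\pi_i\frac{c_i\alpha_i}{\eta w_i^-}=\frac{c_i}{w_i^+}\frac{\bar\alpha_i}\eta\le M\frac{\bar\alpha_i}\eta.$$

This proves (9). Sum it over $F$, use (7), and let $F$ exhaust the candidates. ∎

### C. Proof of the entropy laws

*Proof of Theorem A.* For one-sided checks, $b_i=a_i/L$, $c_i=0$, $M=A/L$ and $w_i=\min(1,p_i\ell_i)$. So the two definitions of $\Psi$ agree. Propositions IV.2 and IV.4 with $\eta=0$ and $K_i\le1+1/L$ give (2). The logarithm in the $i$-th term of (2) lies between $\ell_i/2-1$ and $\ell_i$, so $\Psi$ is finite exactly when $H$ is. ∎

*Proof of Theorem C.* The two propositions give (4). Now let the checks be equal and $\eta=\theta$. Then $\theta u_i,\theta v_i\le M\theta p_i\log(1/(\theta p_i))\le M/e$, so $W^*=\Psi+O(A)$. Also

$$z_i=\frac{a_i}{\min(I,J)}\log\frac1{\theta w_i},\qquad w_i=\min\Big(1,\,p_i+\kappa p_i\log\frac1{\theta p_i}\Big),\qquad\kappa=\frac{|I^{-1}-J^{-1}|}{I^{-1}+J^{-1}}.$$

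If $I=J$, then $w_i=p_i$. Otherwise $w_i/\min(1,p_i\ell_i)\in[\kappa,1]$ with $\kappa>0$. Both cases give (5). ∎

## V. THE PRICE LAW

In this section the checks are one-sided and the candidates are finitely many. The letter $C$ denotes constants that depend only on $\varepsilon$.

### A. One candidate

The function $\varphi$ is convex and strictly decreasing. Let $U$ be uniform on $[0,1)$ and plan $R=\lfloor x+U\rfloor$ runs, stopping at the first failure. This test has

$$\alpha=0,\qquad\beta=\mathbb E\varepsilon^R=\varphi(x),\qquad N^+=x,\qquad N^-=K(1-\varphi(x)). \tag{10}$$

If $\varphi(x)=\varepsilon^\tau$, then $x$ and $\tau$ have the same integer part, and solving for $x$ gives $x=\tau+\chi(\tau)$. Jensen's inequality and Hoeffding's lemma give $e^{-Lx}\le\mathbb E\varepsilon^R\le e^{-Lx+L^2/8}$. Hence $0\le\chi\le\min(1,L/8)$.

**Lemma V.1 (Conservative tests).** *For every test with $\alpha=0$ there is a number $q$ with $\varphi(N^+)\le q\le\beta$ and $N^-\ge K(1-q)$. Consequently $\max(N^+,N^-+y\beta)\ge X(y)$ for all $y\ge0$.*

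*Proof.* Let $R$, a function of the seed, be the number of runs made when every run passes. Then $\mathbb ER=N^+$, and after $R$ passes the candidate is almost surely kept. On an incorrect candidate the test follows the same course until the first failure. So $q=\mathbb E\varepsilon^R$ satisfies $\beta\ge q$ and $N^-\ge K(1-q)$. Jensen's inequality gives $q=\mathbb E\varphi(R)\ge\varphi(N^+)$.

Thus $N^-+y\beta\ge K+(y-K)q$. If $y\le K$, this is at least $y$. If $y>K$ and $N^+\le X(y)$, it is at least $K+(y-K)\varphi(X(y))=X(y)$. ∎

**Lemma V.2 (The function $X$).** *The function $X$ is continuous and increasing, and it has the following properties.*

*(i) If $y>K$ and $x=X(y)$, then $K(1-\varphi(x))=x-y\varphi(x)$. In particular $\varphi(x)\le x/y$.*

*(ii) If $X(y)\ge K+1$, then $X(2y/\varepsilon)\ge X(y)+1$.*

*(iii) As $y\to\infty$, $X(y)=T+\chi(T)+o(1)$, where $T=\frac1L\log\frac{Ly}{\log y}$.*

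*(iv) $X(2y)\le X(y)+C$ for $y\ge0$, and $\frac1L\log\frac y{\log(ey)}-C\le X(y)\le C\log(ey)$ for $y\ge1$.*

*Proof.* On $[K,\infty)$, $X$ is the inverse of the continuous increasing bijection $Y(x)=K+(x-K)/\varphi(x)$. Part (i) rearranges (3).

For (ii), note that $\varphi(x+1)=\varepsilon\varphi(x)$. So $x\ge K+1$ implies $Y(x+1)-K\le\frac2\varepsilon(Y(x)-K)$, and hence $Y(x+1)\le2Y(x)/\varepsilon$.

For (iii), put $x=X(y)$. Since $\varepsilon^x\le\varphi(x)\le\varepsilon^{x-1}$, we have $\log y\sim Lx$. Therefore $1/\varphi(x)=(y-K)/(x-K)\sim Ly/\log y$, that is, $\varphi(x)=\varepsilon^{T+o(1)}$. The uniform continuity of $\chi$ gives (iii).

Part (iv) follows from (iii) and continuity. ∎

### B. A protocol in two stages

Write $m(\lambda)=\sum_ia_iX(\lambda/a_i)$ and $\beta_i(\lambda)=\varphi(X(\lambda/a_i))$. For a set $D$ of candidates put $E_D(\lambda)=\sum_{i\in D}\beta_i(\lambda)$. This function is continuous and nonincreasing, and it tends to $0$. Set

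$$\lambda_0=\frac{\varepsilon A}{2\theta},\qquad\gamma=\max_i\beta_i(\lambda_0).$$

We have $\lambda_0/a_i=\varepsilon/(2\theta p_i)\ge\varepsilon/(2\omega)$. By Lemma V.2 there is $\omega_0>0$, depending only on $\varepsilon$, such that $\omega\le\omega_0$ implies

$$X(\lambda_0/a_i)\ge K+1\ \text{ for all }i,\qquad\gamma\le C\theta\omega\le\frac\theta{14}. \tag{11}$$

In that case Lemma V.2(ii) gives

$$m(\lambda_0)\le m(A/\theta)-A\le\Phi(\theta). \tag{12}$$

Draw independent uniform $U_i\in[0,1)$ and put $R_i(\lambda)=\lfloor X(\lambda/a_i)+U_i\rfloor$, which is nondecreasing in $\lambda$. The protocol is as follows.

1. Run each candidate until it fails or has had $R_i(\lambda_0)$ runs. Let $D$ be the set of those that fail.
2. Let $\Lambda$ be the least $\lambda\ge\lambda_0$ with $E_D(\lambda)\le\theta-7\gamma$. Continue each survivor until it fails or has had $R_i(\Lambda)$ runs in all. Keep the candidates that never fail.

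**Proposition V.3.** *If $\omega\le\omega_0$, this protocol is $(\theta,0)$-sound and costs at most $\Phi(\theta-7\gamma)$.*

*Proof.* Fix a world $S$. Correct candidates never fail, so they are all kept and $D\subseteq S$.

*Cost.* Let $\lambda_S$ be the least $\lambda\ge\lambda_0$ with $E_S(\lambda)\le\theta-7\gamma$. Then $\Lambda\le\lambda_S$. So no candidate is run more often than by the test (10) with $x=X(\lambda_S/a_i)$. By Lemma V.2(i), the expected cost is at most

$$m(\lambda_S)-\lambda_SE_S(\lambda_S).$$

If $\lambda_S=\lambda_0$, this is at most $\Phi(\theta)\le\Phi(\theta-7\gamma)$ by (12). Otherwise $E_S(\lambda_S)=\theta-7\gamma$, and the bound follows from the definition of $\Phi$.

*Soundness.* Put $\theta'=\theta-6\gamma$, and let $\Lambda'$ be the least $\lambda\ge\lambda_0$ with $E_D(\lambda)\le\theta'$. For $i\in S$, let $\Lambda_i$ be the price that stage 2 would compute from $D\setminus\{i\}$. It is independent of $U_i$ and of the outcomes of candidate $i$.

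If $i$ is kept, then $i\notin D$, so $\Lambda=\Lambda_i$ and the first $R_i(\Lambda_i)$ runs of $i$ pass. This has probability at most $\mathbb E\beta_i(\Lambda_i)$. Since $E_D(\Lambda_i)\le\theta-7\gamma+\gamma=\theta'$, we have $\Lambda_i\ge\Lambda'$. The expected number of false acceptances is therefore at most $\mathbb E\,E_S(\Lambda')$.

Fix $v>0$ and put $u=\theta'+\gamma v$. The event $E_S(\Lambda')>u$ is impossible unless $E_S(\lambda_0)>u$. In that case choose $\lambda>\lambda_0$ with $E_S(\lambda)=u$. On the event we have $\Lambda'<\lambda$, so $E_D(\lambda)\le\theta'$ and $E_{S\setminus D}(\lambda)\ge\gamma v$.

Each $j\in S$ lies outside $D$ independently with probability at most $\gamma$, and $\beta_j(\lambda)\le\gamma$. Using $e^t-1\le2t$ on $[0,1]$,

$$\mathbb E\exp\frac{E_{S\setminus D}(\lambda)}\gamma\le\prod_{j\in S}\Big(1+\gamma\big(e^{\beta_j(\lambda)/\gamma}-1\big)\Big)\le e^{2u}.$$

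As $u\le1+v/4$, Markov's inequality gives $\mathbb P(E_S(\Lambda')>\theta'+\gamma v)\le e^{2-v/2}$. Hence

$$\mathbb E\,E_S(\Lambda')\le\theta'+\gamma\int_0^\infty\min(1,e^{2-v/2})\,dv=\theta'+6\gamma=\theta.\qquad∎$$

### C. Proof of the price law

*Proof of Theorem B. (i)* The lower bound follows from Lemmas III.4 and V.1, with $\eta=\mu=0$ and $m_i=a_iX(\lambda/a_i)$. The remainder in the upper bound equals $CA\omega$.

Suppose first that $\omega\le\omega_0$. The function $\Phi$ is convex, and Lemma V.2(iv) gives

$$\Phi(\theta/2)=\sup_\lambda\,[m(2\lambda)-\lambda\theta]\le\Phi(\theta)+CA.$$

By Proposition V.3 and (11),

$$W^*(\theta)\le\Phi(\theta-7\gamma)\le\Phi(\theta)+\frac{14\gamma}\theta\big(\Phi(\theta/2)-\Phi(\theta)\big)\le\Phi(\theta)+CA\omega.$$

Suppose next that $\omega>\omega_0$. Take $\lambda=A/\theta$. Lemma V.2(iv) and $\log\max(1,p_i\ell_i)\le\omega$ give

$$\Phi(\theta)\ge\frac AL\sum_ip_i\log\frac1{\theta p_i\ell_i}-CA\ge\Psi-\frac{A\omega}L-CA.$$

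Theorem A then gives $W^*(\theta)\le\Phi(\theta)+CA(1+\omega)$. This suffices because $\omega>\omega_0$.

*The optimal price.* Let $\omega\le\omega_0$. By (12), no $\lambda\le\lambda_0$ gives a larger value of $m(\lambda)-\lambda\theta$ than $\lambda=A/\theta$. By Lemma V.2(iv), halving $\lambda$ increases this value when $\lambda\theta>2CA$. So the supremum defining $\Phi(\theta)$ is attained with

$$\varepsilon/2\le\lambda\theta/A\le C. \tag{13}$$

*(ii)* The upper bound is part (i). For the lower bound take an optimal $\lambda$ as in (13), and put $x=X(\lambda)$ and $\kappa=\theta/\varphi(x)$. Then $x\sim(\log n)/L$. By (3), $\kappa=\theta(\lambda-K)/(x-K)=\Theta(n/\log n)$ and

$$\Phi(\theta)=nx-\kappa(x-K)-K\theta.$$

Put $k=\lceil\kappa\rceil-1$ and $f=k+1-\kappa\in[0,1)$, and define $x'$ by $\varphi(x')=\theta/(k+1)$.

Take a $(\theta,0)$-sound protocol of finite cost. Choose a uniform $k$-set $S$ and a uniform $i\notin S$. Given $S\cup\{i\}$, the index $i$ is uniform in that set. So the probability that $i$ is kept in the world $S\cup\{i\}$ averages to at most $\theta/(k+1)$. Apply Lemma V.1 to the test of $i$ with the other labels fixed, and use the convexity of $\varphi$. It follows that $\mathbb E_SN_i$ averages to at least $x'$. The same lemma shows that the members of $S$ receive at least $K(k-\theta)$ runs in expectation. Hence $W^*(\theta)\ge(n-k)x'+K(k-\theta)$, and

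$$W^*(\theta)-\Phi(\theta)\ge(n-k)(x'-x)+(1-f)(x-K).$$

Since $|\varphi'/\varphi|\le1/\varepsilon$, we have $x'-x\ge\varepsilon\log\frac{k+1}\kappa\ge\frac{\varepsilon f}{k+1}$. For large $n$ the right side is thus at least $cf\log n+c(1-f)\log n=c\log n$, for some $c>0$.

*(iii)* Write $\lambda=tA/(L\theta)$, so that $\lambda/a_i=t/(L\theta p_i)$. As $\omega\to0$ we have $\min_i\ell_i\to\infty$. So $\log(\lambda/a_i)/\ell_i\to1$, uniformly in $i$ and in $t$ on compact subsets of $(0,\infty)$. Lemma V.2(iii) gives, with the same uniformity,

$$\frac{m(\lambda)-\lambda\theta}A=\frac1L\sum_ip_i\log\frac1{\theta p_i\ell_i}+\frac{\log t-t}L+\sum_ip_i\,\chi\Big(\frac1L\log\frac t{\theta p_i\ell_i}\Big)+o(1).$$

For $\omega\le1$ the first sum is $H+\log\frac1\theta-\Delta$. By (13) and the boundedness of $\chi$, the maxima defining $\Phi$ and $\varrho$ are attained in one fixed compact set of $t$. With (i), this proves the expansion. The bounds on $\varrho$ follow from those on $\chi$ and from $1+\log t-t\le0$, with equality at $t=1$. ∎

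## VI. PRICES FOR GENERAL CHECKS

With two kinds of error there are two prices, and a failed run no longer proves that a candidate is incorrect. We choose the prices from a cheap pilot sample. Here $C$ denotes constants that depend only on the check.

*Proof of Theorem D.* Lemma III.4 gives the lower bound. In particular $\Phi=\Phi(\theta,\eta)$ is finite. For the upper bound put $k=\lfloor\nu^{-1/6}\rfloor$ and $\delta=1/k$, so that $\nu\le\delta^6$ and $\delta\le2\nu^{1/6}$.

*Step 1: a grid of prices.* For $g=(j,l,l')$ with integers $j\ge0$ and $1\le l,l'\le k$, put

$$s_g=\delta A2^jl,\qquad t_g=\delta A2^jl',\qquad m_g=\sum_im_i(s_g/\theta,\,t_g/\eta)\le\Phi+s_g+t_g.$$

For each $i$ and $g$ fix a test within $\delta a_i$ of the infimum $m_i(s_g/\theta,t_g/\eta)$, and let $\alpha_{ig},\beta_{ig}$ be its errors. In the world $S$, let $C_g$ be the expected cost of applying these tests to all candidates, and put

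$$e_g=\frac1\theta\sum_{i\in S}\beta_{ig},\qquad f_g=\frac1\eta\sum_{i\notin S}\alpha_{ig}.$$

Then

$$C_g+s_ge_g+t_gf_g\le m_g+\delta A. \tag{14}$$

We have $s_g,t_g\le A2^j$. Comparison with Wald's test with both thresholds equal to $\log(e2^j/(\theta\eta p_i))$ gives

$$\max\Big(\frac{s_g\beta_{ig}}\theta,\frac{t_g\alpha_{ig}}\eta\Big)\le C(1+j)\,a_i\log\frac e{\theta\eta p_i}. \tag{15}$$

*Step 2: the pilot.* Fix an event $B$ with $P(B)\ne Q(B)$. Independently for each $i$, with probability $\delta$ make one run and put

$$\xi_i=\frac{\mathbf 1_B-P(B)}{\delta\,(Q(B)-P(B))}.$$

Otherwise put $\xi_i=0$. The pilot has expected cost $\delta A$. The $\xi_i$ are independent, with means $\mathbf 1_{i\in S}$ and variances at most $C/\delta$.

Let $\hat e_g$ and $\hat f_g$ be the positive parts of $\sum_i\xi_i\beta_{ig}/\theta$ and $\sum_i(1-\xi_i)\alpha_{ig}/\eta$. By (15),

$$\mathbb E(\hat e_g-e_g)^2\le\frac{C(1+j)^2A^2\nu}{\delta s_g^2}\le\frac{C(1+j)^2\delta^3}{4^jl^2}.$$

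Summing over $j$, $l$ and $l'$ gives

$$\sum_g\mathbb E(\hat e_g-e_g)^2\le C\delta^2,\qquad\sum_gs_g\,\mathbb E(\hat e_g-e_g)^2\le CA\delta^2. \tag{16}$$

The same bounds hold with $f_g,t_g$ in place of $e_g,s_g$.

*Step 3: choosing the prices.* Put $\hat C_g=m_g-s_g\hat e_g-t_g\hat f_g+\delta(s_g+t_g)$. We claim that, for every outcome of the pilot, some finite convex combination of the points $(\hat C_g,\hat e_g,\hat f_g)$ lies in

$$\mathcal O=(-\infty,\Phi+5\delta A)\times(-\infty,1+9\delta)^2.$$

If not, separation gives $(r,s,t)\ne0$ with nonnegative entries such that, for all $g$,

$$r\hat C_g+s\hat e_g+t\hat f_g\ge r(\Phi+5\delta A)+(1+9\delta)(s+t). \tag{17}$$

By (15), $\hat e_g$ and $\hat f_g$ tend to $0$ along $g=(j,k,k)$. So $r\ne0$, and we may take $r=1$.

Take the least $j\ge0$ with $\max(s,t)\le A2^j$, so that $A2^j\le A+2(s+t)$. Rounding up gives $g$ with $s_g\ge s$, $t_g\ge t$ and $s_g+t_g\le(1+4\delta)(s+t)+2\delta A$. For this $g$,

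$$\hat C_g+s\hat e_g+t\hat f_g\le\Phi+(1+\delta)(s_g+t_g)\le\Phi+4\delta A+(1+9\delta)(s+t).$$

This contradicts (17) and proves the claim.

The vector $(\xi_i)$ takes finitely many values. Fix such a convex combination for each of them. After the pilot, draw $g$ from it and apply the tests of $g$ with fresh runs.

*Step 4: errors and cost.* By (16), $\mathbb E\sup_g|\hat e_g-e_g|\le C\delta$, and likewise for $f_g$. So this protocol is $((1+\zeta)\theta,(1+\zeta)\eta)$-sound with $\zeta=C\delta$. By (14) and the inequality $x-\delta\le x^2/\delta$,

$$C_g\le\hat C_g+\delta A+\frac{s_g(\hat e_g-e_g)^2+t_g(\hat f_g-f_g)^2}\delta.$$

Bound the last term by its sum over all $g$ and use (16). The cost, with the pilot included, is at most $\Phi+C\delta A$.

*Step 5: restoring the budgets.* Since $u_i,v_i\le CA\sqrt\nu\le CA$, Theorem C gives $\Psi\le W^*+CA$, where $W^*=W^*(\theta,\eta)$. So Remark IV.3 supplies a $(\theta/2,\eta/2)$-sound protocol of cost at most $W^*+CA$. Use it with probability $2\zeta/(1+2\zeta)$, and use the protocol of Step 4 otherwise. The mixture is $(\theta,\eta)$-sound. Hence

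$$(1+2\zeta)W^*\le\Phi+C\delta A+2\zeta(W^*+CA),$$

and so $W^*\le\Phi+C\delta A$. ∎

## VII. WHAT IS PROVED AND WHAT IS OPEN

### A. Proved

For one-sided checks, the entropy law extends from fixed schedules to all conservative protocols once $\Delta$ is subtracted (Theorem A). This settles the question on adaptive protocols in [2]. It also shows that, when $A<\infty$, a sound conservative protocol of finite cost exists exactly when the entropy is finite.

For finitely many candidates, one price determines the cost up to a constant multiple of $a_{\max}\log(eA/(\theta a_{\max}))$, and equal costs attain this order (Theorem B). For regular checks with two error budgets, the entropy law takes the form of Theorem C. For a common check and positive budgets, two prices determine the cost up to $o(A)$ as $\nu\to0$ (Theorem D).

### B. Open

*Heavy candidates.* When $\omega$ stays away from zero, the results give $W^*(\theta)$ only up to $O(A)$. We do not know the constant term in that range.

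*Unbalanced budgets.* The bounds (4) are within $O(M+\sum_ia_iK_i)$ of each other when $\eta\sup_iu_i+\theta\sup_iv_i=O(M)$, which includes $\eta=\theta$. We do not know a closed form of this accuracy for all pairs of budgets.

*The general remainder.* Can the remainder in Theorem D be reduced to the cost of certifying one candidate, as in Theorem B?

### C. What is not claimed

The cost here is the expected cost in the worst world, not the cost of every execution. The lower bounds assume independent runs with known laws. We do not determine the best fixed schedule for two-sided checks. The protocols know the cost profile, so we do not address the online constant of [2].

## Appendix A: Classical facts used in the proofs

### 1. Wald's inequalities

The likelihood ratio of $P$ to $Q$ is a nonnegative martingale under $Q$, and its reciprocal is a nonnegative supermartingale under $P$. Both start at $1$. The maximal inequality gives the two error bounds in (6).

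Let $\mathrm{kl}(x,y)$ be the divergence between Bernoulli laws of means $x$ and $y$. Every test satisfies $IN^+\ge\mathrm{kl}(1-\alpha,\beta)$ [16]. Indeed, the chain rule shows that $IN^+$ is the divergence between the two laws of the record, and the decision is a function of the record. By Jensen's inequality, $\mathrm{kl}(x,y)\ge xh-\log(1-y+ye^h)\ge xh-ye^h$. Hence, for $h\ge0$,

$$IN^+\ge(1-\alpha)h-\beta e^h,\qquad JN^-\ge(1-\beta)h-\alpha e^h, \tag{A1}$$

the second by symmetry when $J<\infty$.

### 2. Lorden's inequality

Let a random walk have independent steps distributed as $Z$, with $\mathbb EZ=\mu>0$ and $\mathbb EZ^2<\infty$. Its expected overshoot at the first passage above any $h\ge0$ is at most $\mathbb EZ^2/\mu$ [11]. By Wald's identity, the expected passage time is at most $h/\mu+\mathbb EZ^2/\mu^2$.

### 3. Hoeffding's lemma

If $R$ takes values in an interval of length one, then $\mathbb Ee^{tR}\le e^{t\,\mathbb ER+t^2/8}$ for every real $t$ [9].

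---

[1] Y. Benjamini, A. M. Krieger and D. Yekutieli, *Adaptive linear step-up procedures that control the false discovery rate*, Biometrika **93** (2006), 491–507.

[2] D. Bhattacharjee and U. Bhattacharya, *BLLM: Beyond the LLM with Deep Human-Mind-AI*, preprint (19 October 2026).

[3] T. Cook et al., *Cost-aware generalized α-investing for multiple hypothesis testing*, arXiv:2210.17514 (2022).

[4] S. R. Dalal and C. L. Mallows, *Buying with exact confidence*, Ann. Appl. Probab. **2** (1992), 752–765.

[5] N. R. Devanur and T. P. Hayes, *The adwords problem: online keyword matching with budgeted bidders under random permutations*, in Proceedings of the 10th ACM Conference on Electronic Commerce (2009), 71–78.

[6] H. Finner and V. Gontscharuk, *Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses*, J. R. Stat. Soc. Ser. B **71** (2009), 1031–1048.

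[7] D. P. Foster and R. A. Stine, *α-investing: a procedure for sequential control of expected false discoveries*, J. R. Stat. Soc. Ser. B **70** (2008), 429–444.

[8] Y. Gu, X. Li and Y. Xu, *Tight bounds for noisy computation of high-influence functions, connectivity, and threshold*, arXiv:2502.04632 (2025).

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[10] J. Liu and Y. Song, *Sequential multiple testing: a second-order asymptotic analysis*, arXiv:2603.04685 (2026).

[11] G. Lorden, *On excess over the boundary*, Ann. Math. Statist. **41** (1970), 520–527.

[12] M. L. Malloy and R. D. Nowak, *Sequential testing for sparse recovery*, arXiv:1212.1801 (2012).

[13] H. Robbins, *Asymptotically subminimax solutions of compound statistical decision problems*, in Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, 1951.

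[14] Y. Song and G. Fellouris, *Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals*, arXiv:1603.02791 (2016).

[15] J. Tian and A. Ramdas, *Online control of the familywise error rate*, arXiv:1910.04900 (2019).

[16] A. Wald, *Sequential tests of statistical hypotheses*, Ann. Math. Statist. **16** (1945), 117–186.

[17] Z. Wang, N. Ghaddar, B. Zhu and L. Wang, *Noisy computing of the threshold function*, arXiv:2403.07227 (2024).

[18] Y. Xing and G. Fellouris, *Signal recovery with multistage tests and without sparsity constraints*, arXiv:2211.02764 (2022).
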